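# Low-Order Independence Tests on Power Law Networks: Optimal Error Rates and a Phase Transition at Exponent Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of a power law directed acyclic graph can be learned by conditioning on at most $\eta$ variables. The reduced PC-Algorithm was proposed for such graphs with $\eta=2$. For Chung–Lu graphs with $p$ nodes, degree exponent $\tau$ and a random causal order, we show that this choice gives exact d-separation when $\tau>3$, with no assumption on the edge weights. When $2<\tau<3$, every constraint-based method needs $\eta$ of the order of the maximum degree to recover the skeleton. In this range we also determine, up to constant factors, the smallest attainable expected number of wrong edges. It is $p\,\eta^{-(\tau-1)(\tau-2)}$, uniformly from $\eta=1$ to a constant fraction of the maximum degree. The reduced PC-Algorithm with perfect tests makes order $p^2\eta^{3-2\tau}$ errors. A new algorithm attains the optimal rate from the same tests, and never reports a false edge on any graph. Finally, we show that thresholding partial correlations does not restore exact recovery, even in walk-summable models.

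## 1 Introduction

Constraint-based methods learn a causal directed acyclic graph (DAG) by testing conditional independences. The standard guarantee for the PC-Algorithm allows conditioning sets as large as the maximum degree $d_{max}$ (Spirtes et al., 2000; Kalisch and Bühlmann, 2007). This is a serious cost in networks with hubs, where $d_{max}$ is a power of the number of nodes $p$.

Sondhi and Shojaie (2018) proposed the reduced PC-Algorithm (rPC) to avoid this cost. It conditions on at most $\eta$ variables. Its analysis rests on the local separation property of Anandkumar et al. (2012) and on the decay of correlations along long paths. Their main example is the family of power law graphs, for which they state that $\eta\le2$ suffices. Chen et al. (2021) extend the approach to latent variables, and make a similar statement for power law graphs with strongly finite mean. Neither statement excludes degree exponents between 2 and 3, the range most often reported for biological networks (Barabási and Oltvai, 2004).

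The information contained in low-order tests has been characterized graphically. Wienöbst and Liśkiewicz (2020) compute the union of all DAGs that agree with the tests, and Kocaoglu (2023) describes the corresponding equivalence classes. These results do not quantify how much is lost on a large random network. Feigenbaum et al. (2023) show that small separating sets are unlikely in Erdős–Rényi DAGs, but their bound is informative only when the average degree is of order $\sqrt p$ or more. Other recent work counts tests (Franquesa Monés et al., 2026) or Markov equivalent DAGs in preferential attachment graphs (Engel and Schmid, 2026). To our knowledge, no optimal error rate for tests of bounded order was known on power law graphs.

In this paper, we determine how far small conditioning sets can go on such graphs. The order needed for exact recovery is at most 2 above $\tau=3$, and comparable to $d_{max}$ below it. For $2<\tau<3$, we prove matching upper and lower bounds on the number of errors at each order $\eta$. The lower bound holds even if the causal order is known. The upper bound comes from a new algorithm, which for fixed $\eta$ makes fewer errors than rPC by a factor of order $p$.

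Section 2 fixes notation, and Section 3 presents the algorithm. The theorems are stated in Section 4, and their limitations are discussed in Section 5. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Background

Let $G$ be a DAG on $V=\{1,\dots,p\}$. We write $pa(v)$, $adj(v)$, $an(v)$ and $de(v)$ for the parents, neighbours, ancestors and descendants of $v$, and $\deg(v)=|adj(v)|$. Every node is its own ancestor and descendant. A *source* is a node without parents. A set is *ancestral* if it contains the ancestors of its members.

A walk, which may repeat nodes, is *open* given $S$ if each of its colliders is in $S$ and each of its other nodes is outside $S$. Nodes $x,y\notin S$ are d-separated by $S$, written $x\perp y\mid S$, if and only if no open walk joins them (Shachter, 1998). We use three standard facts.

**(D1)** If $u\notin de(v)\cup pa(v)$, then $u\perp v\mid pa(v)$.

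**(D2)** Let $T$ be ancestral and $x,y\in T$. A walk from $x$ to $y$ that is open given a subset of $T$ stays in $T$. Hence $x\perp y\mid S$ implies $x\perp y\mid S\cap T$.

**(D3)** Let $T$ be ancestral and $u\in T$. The *blanket* $B$ of $u$ in $T$ consists of the parents of $u$, its children in $T$, and the other parents of those children. Then $u\perp x\mid B$ for all $x\in T\setminus(B\cup\{u\})$.

### 2.2 The Reduced PC-Algorithm

For an integer $\eta\ge1$, let $\mathcal I_\eta(G)$ be the list of all d-separations $x\perp y\mid S$ in $G$ with $|S|\le\eta$. Under faithfulness, this list is what error-free tests of order at most $\eta$ reveal.

**Definition 1.** An *order-$\eta$ procedure* is any rule, possibly randomized, that maps $\mathcal I_\eta(G)$ to an undirected graph on $V$. Its *error* is the number of node pairs on which the output differs from the skeleton of $G$.

The oracle version of rPC-full is one such procedure. It returns the graph $\widehat G$ in which two nodes are adjacent unless a set of size at most $\eta$ d-separates them. The variant rPC-approx searches only among the current neighbours of the pair, so its oracle output contains $\widehat G$. With data, both variants declare a separation when a partial correlation is at most a threshold $\alpha$ in absolute value. We consider thresholding in Section 4.3.

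## 3 The Certified Reduced PC-Algorithm

Two observations explain which edges low-order tests can detect. The first is that one hub can hide an edge into another.

**Definition 2.** A node $h$ is *$\eta$-linked* to $v$ if, for every $S$ with $|S|\le\eta$, there are a directed path $h\to\cdots\to v$ and a trek $h\leftarrow\cdots\to v$ whose interior nodes avoid $S$. Here a trek is a path without colliders, and we require arrowheads at both ends.

Suppose that $u\to h$ and that $h$ is $\eta$-linked to $v$. If $h\notin S$, a walk $u\to h\to\cdots\to v$ is open. If $h\in S$, a walk $u\to h\leftarrow\cdots\to v$ is open. Either walk can stand in for an edge $u\to v$, so no test of order $\eta$ can tell whether that edge is present.

The second observation is that the edge from $u$ to its *only* hub child $v$ can usually be certified. If the other neighbours of $u$ have small degrees, a single small set separates $u$ from all other parents of $v$. Any dependence between $u$ and $v$ that cannot be removed must then come from an edge.

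Using this observation requires a set known to contain $pa(v)$. Algorithm 1 builds one by comparing sets of marginally dependent nodes. That comparison goes back to Pearl and Wermuth (1994) and Textor et al. (2015); see also Reisach et al. (2026) on sorting random DAGs.

> **Algorithm 1: The certified reduced PC-Algorithm (rPC-cert)**
>
> INPUT: The list $\mathcal I_\eta(G)$. OUTPUT: An estimated skeleton.
>
> 1. Compute $\widehat G$.
> 2. Set $N(v)=\{v\}\cup\{x: x\not\perp v\mid\emptyset\}$. Nodes with the same set $N$ form a *class*.
> 3. Call $v$ a *candidate* if $N(v)$ is the union of the sets $N(x)$ over all $\widehat G$-neighbours $x$ of $v$ with $N(x)\subsetneq N(v)$. Call $v$ a *leader* if it is the only candidate in its class.
> 4. For $x\ne y$, write $x\preceq y$ if $N(x)\subsetneq N(y)$, or if $N(x)=N(y)$ and $y$ is not a leader. Let $P(v)$ be the set of $\widehat G$-neighbours $x$ of $v$ with $x\preceq v$.
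> 5. Say that $u$ is *screened from* $v$ if some $S\subset V\setminus\{u,v\}$ with $|S|\le\eta$ satisfies $u\perp x\mid S$ for all $x\in P(v)\setminus(S\cup\{u\})$.
> 6. Output each edge of $\widehat G$ whose endpoints can be labelled $u,v$ so that $u$ is screened from $v$, and in addition $v\not\preceq u$ or $v$ is screened from $u$.

For fixed $\eta$, the algorithm uses $O(p^{\eta+2})$ tests, as rPC-full does, and $O(p^{\eta+3})$ further operations. It needs no knowledge of the degree distribution or the causal order.

## 4 Algorithm Analysis and Asymptotics

### 4.1 Exact Recovery

We use the random graph of Chung and Lu (2002), oriented by a random order.

**Assumption 1 (Power law DAG).** Fix $\tau>2$ and $a>0$. Node $i$ has weight $w_i=a(p/i)^{1/(\tau-1)}$. Pairs of nodes are adjacent independently, with probabilities $q_{ij}=\min(1,w_iw_j/p)$. Each node independently receives a time $t_i\sim\mathrm{Uniform}(0,1)$, and edges point from earlier to later nodes.

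The average degree converges to a constant, which can be given any positive value through $a$. Put
$$D=p^{1/(\tau-1)}.$$
Then $d_{max}$ is of order $D$ with high probability, meaning with probability tending to one as $p\to\infty$. Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $a$ and $\tau$ unless stated otherwise.

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(i) If $\tau>3$, then with high probability every non-adjacent pair is d-separated by at most two parents of its later node. In particular, the oracle versions of rPC-full and rPC-approx with $\eta=2$ return the skeleton.*

*(ii) If $2<\tau<3$ and $\eta=o(D)$, or if $\tau=3$ and $\eta=o(\log p)$, then every order-$\eta$ procedure returns the skeleton with probability tending to zero. This holds even if the procedure is given all weights and times.*

Thus tests of bounded order recover the skeleton if and only if $\tau>3$. In that case the separation is exact, so the assumptions of bounded long path weight and walk-summability made for rPC are unnecessary. For $\tau<3$, the trivial bound $\eta=d_{max}$ from (D1) cannot be improved by more than a constant factor.

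### 4.2 The Optimal Error Rate

Our main result describes what can still be learned when exact recovery is impossible.

**Theorem 2.** *Suppose that Assumption 1 holds with $2<\tau<3$. There are $c,C>0$ such that the following hold for all large $p$ and all $1\le\eta\le cD$.*

*(i) Every order-$\eta$ procedure, even one given all weights and times, has expected error at least*
$$c\,p\,\eta^{-(\tau-1)(\tau-2)}.$$

*(ii) Algorithm 1 outputs no false edge, and its expected error is at most*
$$C\,p\,\eta^{-(\tau-1)(\tau-2)}.$$

*(iii) The expected number of false edges in the oracle rPC-full output $\widehat G$ lies between $c\,p^2\eta^{3-2\tau}$ and $C\,p^2\eta^{3-2\tau}$.*

The exponent comes from the two observations of Section 3. A fraction of order $\eta^{-(\tau-2)}$ of all edges point into hubs of degree above $\eta$. Such an edge is lost when its tail has an earlier hub child, which becomes likely once the tail has degree $\eta^{\tau-2}$. Nodes of at least that degree carry a fraction $\eta^{-(\tau-2)^2}$ of the edges. The product of the two fractions is the optimal rate. In particular, for large $\eta$ most edges into hubs are recoverable, although the parent sets of these hubs are too large to condition on.

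By part (iii), the false positive rate of oracle rPC does not vanish for any fixed $\eta$. The lower bound in (iii) also applies to the graphs of Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023), if these are read as skeleton estimates. Indeed, each false pair counted in its proof is adjacent in some DAG with the same list $\mathcal I_\eta$.

### 4.3 On Thresholding

One might hope that the obstructing paths are too long to matter once partial correlations are thresholded. However, they have length $O(\log\log p)$. By Lemma 4 below, two nodes of weight about $\sqrt p/2$ are joined by order $\sqrt p$ disjoint paths of this length, although they are non-adjacent with probability about $3/4$. So for $\tau<3$, local separation fails for bounded $\eta$ and path lengths of order $\log p$. The next result shows that the distributional assumptions of rPC do not compensate for this.

**Theorem 3.** *Suppose that Assumption 1 holds with $2<\tau<3$, and let $\eta=o(D)$. With high probability, $G$ has both of the following properties.*

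*(i) Every linear structural equation model (SEM) on $G$ has an edge whose endpoints have absolute correlation at most $p^{-1/4}$.*

*(ii) There are a non-adjacent pair $u,v$ and a faithful Gaussian linear SEM on $G$, with unit error variances and a coefficient matrix of spectral norm $\|A\|\le1/2$, such that*
$$\min_{|S|\le\eta}|\rho(X_u,X_v\mid X_S)|\ge(\log p)^{-C}.$$

The model in (ii) is directed $1/2$-walk-summable, and its covariance and precision matrices have norm at most 4. Being faithful, it is $\lambda$-path-faithful for some $\lambda>0$. Yet rPC fails on it for every threshold, even with infinite data. A threshold $\alpha\ge p^{-1/4}$ deletes a true edge, and any smaller threshold keeps the false edge between $u$ and $v$.

## 5 Discussion

On power law DAGs, small conditioning sets suffice for exact recovery precisely when the degree distribution has finite variance. For $2<\tau<3$, they recover all but a fraction of order $\eta^{-(\tau-1)(\tau-2)}$ of the skeleton. Reaching this rate requires certifying edges, since deleting separated pairs leaves far too many.

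Our results have three limitations. First, at $\tau=3$ we only locate the necessary order between $\log p$ and $\sqrt p$. Second, Theorems 1 and 2 concern the outcomes of error-free tests. They give no sample size for Algorithm 1, and they do not restrict methods that use the numerical values of covariances. Third, the orientation is random, so hubs have many parents. If all in-degrees are bounded, (D1) already supplies small separating sets.

## Appendix A. Graphical Lemmas

The lemmas in this appendix hold for every DAG. The first uses a rerouting argument similar to that of Kocaoglu (2023, Lemma 3.6).

**Lemma 1.** *Suppose that $u\to h$ in $G$, that $h$ is $\eta$-linked to $v$, and that $u,v$ are non-adjacent. Adding $u\to v$ gives a DAG $G'$ with $\mathcal I_\eta(G')=\mathcal I_\eta(G)$. In particular, $u$ and $v$ are adjacent in $\widehat G$.*

*Proof.* Since $u\in an(v)$, the graph $G'$ is acyclic. Open walks of $G$ are open in $G'$. Conversely, take a walk in $G'$ that is open given $S$, where $|S|\le\eta$. Replace each traversal of $u\to v$ by $u\to h\to\cdots\to v$ if $h\notin S$, and by $u\to h\leftarrow\cdots\to v$ if $h\in S$, using the paths of Definition 2. The replacement has a tail at $u$ and an arrowhead at $v$, so every other node of the walk keeps its collider status. The result is an open walk in $G$. ∎

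The set $N(v)$ consists of the nodes that share an ancestor with $v$. Hence $x\in an(y)$ implies $N(x)\subseteq N(y)$. Moreover, $N(v)=\bigcup_{x\in pa(v)}N(x)$ unless $v$ is a source. So a non-source with no parent in its own class is a candidate.

**Lemma 2.** *Every edge output by Algorithm 1 is in the skeleton of $G$.*

*Proof.* We first show that $x\preceq y$ whenever $x$ is a proper ancestor of $y$. Otherwise $N(x)=N(y)$ and $y$ is a leader. Choose an ancestor $r$ of $x$ in this class that has no parent in the class. Then $r\ne y$.

If $r$ is not a source, it is a second candidate in the class. If $r$ is a source, every $x'\in N(y)=N(r)$ is a descendant of $r$, and so $N(x')\supseteq N(y)$. Since $x'\in N(x')$ for every node, no node has $N(x')\subsetneq N(y)$, and $y$ is not a candidate. Both cases are contradictions. It follows that $pa(v)\subseteq P(v)$ for every $v$.

Now suppose that a non-adjacent pair is output. We can label it so that $u$ is screened from $v$ and $u\notin de(v)$. Indeed, $v\not\preceq u$ implies $u\notin de(v)$, and if both screenings hold we may choose the labels freely.

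Let $S$ be the screening set, $T=an(u)\cup an(v)$ and $S'=S\cap T$. The pair is adjacent in $\widehat G$, so some walk from $u$ to $v$ is open given $S'$. By (D2) it stays in $T$, where $v$ has no child. Its last edge is therefore $x\to v$ for some $x\in pa(v)$, with $x\ne u$. This $x$ is a non-collider and lies in $T$, so $x\notin S$. The walk up to $x$ shows that $u\not\perp x\mid S'$. By (D2), $u\not\perp x\mid S$, which contradicts screening. ∎

Call a node *big* if its degree exceeds $\eta$, and *small* otherwise. A *pendant parent* is a parent of degree one, and a node is *marked* if it has at least two pendant parents. Call $v$ *bad* if one of the following holds:

- $v$ is big and unmarked;
- there is a path $v\to x_1\to\cdots\to x_\ell$, with $\ell\ge1$, in which all $x_i$ are unmarked and $x_\ell$ is big.

Let $M_v(u)$ be the sum of the degrees of the neighbours of $u$, computed in $G-v$. Any blanket of $u$ that omits $v$ has at most $M_v(u)$ elements.

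**Lemma 3.** *Let $u\to v$ be an edge with neither endpoint bad. If $v$ is small or $M_v(u)\le\eta$, then Algorithm 1 outputs this edge.*

*Proof.* By (D1),
$$\text{every $\widehat G$-neighbour of a small node is its parent or its descendant.}\tag{1}$$

A pendant parent $z$ of $y$ has $N(z)=\{z\}\cup de(y)$. If $y$ is marked and $x$ is a proper ancestor of $y$, choose such a $z\ne x$. Then $z\in N(y)\setminus N(x)$. So a marked node has no proper ancestor in its class.

A directed path between two nodes of one class stays in that class, so its nodes after the first are unmarked. Therefore,
$$\text{if $y$ is not bad, its proper descendants in its own class are small.}\tag{2}$$

*Small nodes.* Let $y$ be small and not bad, and let $x\in P(y)$. If $x\notin de(y)$, then $x$ is a parent of $y$ by (1). If $x\in de(y)$, then $x\preceq y$ forces $N(x)=N(y)$. So $x$ is small by (2), and is a child of $y$ by (1). Hence $|P(y)|\le\eta$, and any other node $x'$ is screened from $y$ by the set $P(y)\setminus\{x'\}$.

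*Big nodes.* Let $y$ be big and not bad. Then $y$ has pendant parents $z\ne z'$, and it is a candidate. Any other node $y'$ of its class lies in $N(z)\cap N(z')=de(y)$, and is small by (2).

If $y'$ were a candidate, it would have a $\widehat G$-neighbour $x$ with $z\in N(x)\subsetneq N(y)$. Then $x\in\{z\}\cup de(y)$, and the strict inclusion forces $x=z$. But $z$ is neither a parent nor a descendant of $y'$, contradicting (1). So $y$ is a leader, and
$$x\not\preceq y\quad\text{for every proper descendant $x$ of $y$.}\tag{3}$$

*The edge $u\to v$.* Suppose that $v$ is small. Then $u$ is screened from $v$. If $u$ is small, $v$ is also screened from $u$, and if $u$ is big, (3) gives $v\not\preceq u$. In both cases the edge is output.

Suppose that $v$ is big. Then $v$ is marked, so $N(u)\subsetneq N(v)$ and $v\not\preceq u$. The ancestral set $T=V\setminus de(v)$ contains $u$, and it contains $P(v)$ by (3). The blanket of $u$ in $T$ has size at most $M_v(u)\le\eta$, and it screens $u$ from $v$ by (D3). ∎

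## Appendix B. Random Graph Lemmas

From now on, Assumption 1 holds and $p$ is large. Put $\mu=a(\tau-1)/(\tau-2)$. The definition of the weights gives
$$\sum_iw_i\le\mu p,\qquad \#\{i:w_i\ge x\}=\lfloor p(a/x)^{\tau-1}\rfloor\quad(x\ge a).\tag{4}$$
For $2<\tau<3$, comparison with integrals also gives
$$\sum_i w_i\min(1,w_i/x)\le Cp\,x^{2-\tau}\quad(x>0).\tag{5}$$
The degree of $v$ is a sum of independent indicators with mean at most $\mu w_v$. Therefore,
$$\mathbb E\,2^{\deg(v)}\le e^{\mu w_v}.\tag{6}$$

The next lemma produces linked hubs. Climbing through layers of increasing weight is a standard way to bound distances in these graphs (Chung and Lu, 2002; Norros and Reittu, 2006). Here the paths must also respect the causal order, and their number must be proportional to the degrees of their endpoints.

**Lemma 4.** *Let $2<\tau<3$ and $\delta\in(0,1)$. There is $K=K(a,\tau,\delta)\ge a$ with the following property. Let $m\ge1$ be an integer, let $h\ne v$ have weights at least $Km$, and let $I\subset(0,1)$ be an interval of length $\delta$. With probability at least $1-4e^{-4m}-o(1)$, the skeleton contains $m$ internally disjoint paths $h,x_1,\dots,x_L,v$ whose interior times lie in $I$ and increase along the path.*

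*Here $L\le C\log\log p$, with $C$ independent of $\delta$, and the $o(1)$ term is uniform in $m,h,v,I$. The statement also holds conditionally on $t_h,t_v$, and after deleting any one other specified node.*

*Proof.* Constants $c$ in this proof may depend on $\delta$. Put
$$\epsilon=\frac{\tau-2}{\tau(\tau-1)},\qquad n_*=p^{1-\epsilon(\tau-1)}=Dp^{\epsilon},\qquad \Delta=p^{\epsilon(3-\tau)/2},\qquad s_0=\lceil n_*\Delta^{-3/2}\rceil .$$
Then $m\le D\le s_0$. Fix an integer $R$, depending only on $\tau$, such that $(\Delta-1)^{R-1}\ge p$ for large $p$.

Fix $\theta\in(1,1/(\tau-2))$, and put $\sigma=1-\theta(\tau-2)>0$. For a large constant $W_0$, let $W_j=\min(W_0^{\theta^j},p^\epsilon)$. Let $J=O(\log\log p)$ be the first index with $W_J=p^\epsilon$.

*Layers.* We place $L=2J+2R$ disjoint time windows in $I$, from left to right. Each defines a layer of nodes other than $h$, $v$ and the deleted node.

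- For $0\le j<J$, the layer $\Lambda_j$ contains the nodes of weight at least $W_j$ in a window of length $\delta2^{-j}/8$.
- Next come $2R$ *core* layers. Each contains the nodes of weight at least $p^\epsilon$ in a window of length $\delta/(4R)$. We call the first one $\Lambda_J$.
- The last $J$ layers mirror the first $J$.

By (4) and Chernoff's bound, with probability $1-o(1)$ all core layers have at least $cn_*$ nodes, and
$$|\Lambda_j|\ge c\,2^{-j}p\,W_j^{1-\tau}\qquad(0\le j\le J),$$
with the same bounds for the mirrored layers. Here $c$ does not depend on $W_0$. Since $2^J$ is polylogarithmic in $p$, all these sizes exceed $32D$. We condition on times for which these bounds hold.

*Reaching the core.* The expected number of neighbours of $h$ in $\Lambda_0$ is at least $cW_0^{2-\tau}Km$. Once $W_0$ is chosen, we take $K$ so large that this is at least $32m$. Then $h$ has at least $16m$ such neighbours, except with probability $e^{-4m}$.

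Take $16m$ of them in turn, and try to extend each one to $\Lambda_J$. At each step, move to a neighbour in the next layer that no earlier attempt has visited. At least half of that layer is available, and the edges from the current node to it have not been examined. So the step from $\Lambda_j$ fails with conditional probability at most
$$\exp\{-|\Lambda_{j+1}|W_jW_{j+1}/(2p)\}\le\exp\{-c2^{-j}W_jW_{j+1}^{2-\tau}\}\le\exp\{-c2^{-j}W_0^{\sigma\theta^j}\}.$$

Choose $W_0$ so that these bounds sum to at most $1/2$. The number of successful attempts then dominates a $\mathrm{Binomial}(16m,1/2)$ variable, so it is at least $2m$ except with probability $e^{-4m}$. This gives $2m$ paths from $h$ to the first core layer that share only $h$. The same argument joins $v$ to the last core layer.

*Crossing the core.* Two core nodes are adjacent with probability at least $q=p^{2\epsilon-1}=\Delta^2/n_*$. We claim that, with probability $1-o(1)$, any two consecutive core layers satisfy the following.

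(a) Every set of $s\le s_0$ nodes in either layer has at least $\Delta s$ neighbours in the other.

(b) Any two sets of $s_0$ nodes, one in each layer, are joined by an edge.

For (a), the number of neighbours is a sum of independent indicators with mean at least $cn_*\min(1,qs)\ge c\Delta^{3/2}s$. So (a) fails with probability at most $2\sum_{s\ge1}p^s\exp(-c\Delta^{3/2}s)=o(1)$. Property (b) fails with probability at most $p^{2s_0}\exp(-qs_0^2)$, which is $o(1)$ because $qs_0\ge\Delta^{1/2}$.

*Conclusion.* Form a directed graph from the edges that lead from $h$ to the first layer, from each layer to the next, and from the last layer to $v$. Delete fewer than $m$ nodes from the layers. At least $m$ nodes of the first core layer remain reachable from $h$.

If $r\ge m$ nodes of a core layer are reachable, then by (a) at least $(\Delta-1)\min(r,s_0)$ nodes of the next are reachable. So at least $s_0$ nodes of core layer $R$ are reachable from $h$. Symmetrically, at least $s_0$ nodes of core layer $R+1$ can reach $v$. By (b), $v$ is reachable from $h$. Menger's theorem now gives the $m$ paths. ∎

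The next lemma shows that a node is likely to be marked if its weight is large and its time is not too early.

**Lemma 5.** *Let $U\subseteq V$ and $v\in V$, and let $Y$ be the total number of pendant parents of nodes in $U$. Condition on the times in $U$ and on the skeleton induced by $U\cup\{v\}$. If $|U|\le p/4$, then*
$$\mathbb E\,e^{-Y}\le3\exp\Big(-c\sum_{i\in U}w_it_i\Big).$$
*For every $U$, the conditional probability that no node of $U$ is marked is at most $3e^{|U|}\exp(-c\sum_{i\in U}w_it_i)$.*

*Proof.* Let $|U|\le p/4$. For a small constant $\zeta$, choose a set $Z$ of $\lfloor\zeta p\rfloor$ nodes outside $U\cup\{v\}$ with indices above $p/2$. Their weights lie in $[a,2a]$. For $z\in Z$ we have $q_{zj}\le1/2$ for all $j$, and so $\prod_j(1-q_{zj})\ge\kappa:=e^{-4a\mu}$.

The number of nodes of $Z$ with no neighbour outside $U\cup Z$ dominates a $\mathrm{Binomial}(|Z|,\kappa)$ variable. The number of edges inside $Z$ has mean at most $2a^2\zeta^2p$. For small $\zeta$, Chernoff's bound shows that at least $cp$ nodes of $Z$ are isolated in $G-U$, except with probability $2e^{-cp}$.

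The times of these nodes and their edges to $U$ have not been examined. Each of them independently becomes a pendant parent of a node of $U$, with probability at least $\kappa a\sum_{i\in U}w_it_i/p$. Hence
$$\mathbb E\,e^{-Y}\le\exp\Big(-c\sum_{i\in U}w_it_i\Big)+2e^{-cp}.$$
The first claim follows, because $\sum_{i\in U}w_it_i\le\mu p$.

If no node of $U$ is marked, then $Y\le|U|$, so Markov's inequality gives the second claim. For $|U|>p/4$, that claim is trivial once $c\le1/(4\mu)$. ∎

## Appendix C. Proofs of the Theorems

### C.1 Proof of Theorem 1

**Part (i).** Let $u,v$ be non-adjacent with $t_u<t_v$, and let $T=an(u)\cup an(v)$. Then $v$ has no child in $T$. Let $S$ be the set of parents of $v$ in the connected component of $u$ in $G[T]-v$.

By (D2), a walk from $u$ to $v$ that is open given $S$ stays in $T$. The node just before its first visit to $v$ is then a non-collider in $S$, which is impossible. So $u\perp v\mid S$. It remains to show that, with high probability, $|S|\le2$ for all pairs.

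Suppose that $|S|\ge3$. Then $G[T]$ is connected and has at least $|T|+1$ edges. For each node of $T\setminus\{u,v\}$, select one edge to a child in $T$. The selected edges form two trees, rooted at $u$ and $v$. Add three more edges of $G[T]$, one of which joins the trees, and then repeatedly delete nodes of degree one.

The resulting graph $\Gamma$ has minimum degree at least two, and one more edge than nodes. So it has one or two nodes of degree at least three, whose degrees sum to at most six. It has at most three sources, since each source is the tail of an added edge. Equating the sums of in-degrees and out-degrees shows that it has at most six sinks of degree two. Every other node has one parent and one child.

Thus $\Gamma$ arises from a directed multigraph on at most 11 nodes by replacing edges with directed paths. There are finitely many such multigraphs. Each has minimum degree at least two and a node of degree at least three.

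Since $\tau>3$, we have $p^{-1}\sum_iw_i^2\le\nu$ for a constant $\nu$. The times of $\ell$ given nodes are increasing with probability $1/\ell!$. So, in a first moment count, a directed path between given nodes $i$ and $j$ contributes a factor of at most
$$\frac{w_iw_j}{p}\sum_{\ell\ge0}\frac{\nu^\ell}{\ell!}=e^\nu\,\frac{w_iw_j}{p}.$$
These factors multiply, because the paths share no edges or interior nodes. For a multigraph with degrees $d_1,\dots,d_r$, the expected number of corresponding subgraphs of $G$ is therefore at most
$$C\prod_{k=1}^r\sum_i\Big(\frac{w_i}{\sqrt p}\Big)^{d_k}\le C\,\frac{w_1}{\sqrt p}\longrightarrow0 .$$

**Part (ii).** Fix a small $\delta>0$. We first choose two hubs. If $\tau<3$, take nodes 1 and 2. If $\tau=3$, then $q_{ij}=\min(1,a^2/\sqrt{ij})$, so $\sum_iq_{2i-1,2i}$ diverges. Hence for some constant $i_0$, with probability at least $1-\delta$, one of the pairs $\{2i-1,2i\}$ with $i\le i_0$ is adjacent. Take the first such pair.

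Name the chosen nodes $h,v$ so that $t_h<t_v$. With probability at least $1-6\delta$, we have $t_h>2\delta$ and $t_v>t_h+\delta$. Condition on such a pair and such times, and put
$$Q=\sum_{u\ne h,v:\ q_{uv}\le1/2}q_{uh}q_{uv}.$$

If $\tau<3$, then by (4) there are at least $cp^{3-\tau}$ nodes $u$ with $p/(4w_1)\le w_u<p/(2w_1)$. Each has $q_{uh},q_{uv}\in[1/8,1/2]$, so $Q\to\infty$. Apply Lemma 4 with $m=\lfloor w_2/K\rfloor>\eta$ to the intervals $(\delta,2\delta)$ and $(t_h,t_h+\delta)$. With high probability, the first gives $m$ disjoint treks and the second gives $m$ disjoint directed paths.

If $\tau=3$, then $Q\ge c_\delta\log p$ for some $c_\delta>0$. With high probability, $h$ and $v$ have more than $\eta$ common parents with times in $(\delta,2\delta)$. The edge $h\to v$ serves as the directed path.

In both cases, with high probability $h$ is $\eta$-linked to $v$ through nodes later than $\delta$. Let $U$ be the set of parents $u$ of $h$ with $t_u<\delta$ and $q_{uv}\le1/2$. The sum $\sum_{u\in U}q_{uv}$ has mean $\delta Q$ and variance at most $\delta Q$, so it tends to infinity in probability.

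Condition on all times, on the randomness of the procedure, and on all edges except those between $U$ and $v$. On the linkage event, repeated use of Lemma 1 shows that every configuration of the remaining edges gives the same output. That output is correct with conditional probability at most $\prod_{u\in U}(1-q_{uv})$, which tends to zero in probability. The limiting success probability is therefore at most $7\delta$, and $\delta$ was arbitrary. ∎

### C.2 Proof of Theorem 2

**Lower bounds in (i) and (iii).** Take $K$ from Lemma 4 with $\delta=1/5$, and put $m=\eta+1$. Let $H=\{i:Km\le w_i<2Km\}$. If $\eta\le cD$ with $c$ small, (4) gives $|H|\ge3$ and $|H|\ge cp\,\eta^{1-\tau}$.

For $v\in H$ and $u\ne v$, let $\mathcal A_{uv}$ be the event that all of the following hold:

- $u$ has a neighbour in $H\setminus\{v\}$, and we write $h$ for the one of lowest index;
- $t_u<1/5$, $\ 2/5<t_h<3/5$, and $t_v>4/5$;
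- $h$ is $\eta$-linked to $v$ in $G-u$.

The first condition depends only on edges at $u$, and has probability at least $c\min(1,w_u\eta^{2-\tau})$. Given the first, the second has probability $1/125$. Given both, apply Lemma 4 to the intervals $(1/5,2/5)$ and $(3/5,4/5)$. The third condition then has probability at least $1-8e^{-4m}-o(1)\ge1/2$. Therefore,
$$\Pr(\mathcal A_{uv})\ge c\min(1,w_u\eta^{2-\tau}).\tag{7}$$

The event $\mathcal A_{uv}$ does not depend on whether $u$ and $v$ are adjacent. On this event, by Lemma 1, neither does $\mathcal I_\eta(G)$. So every procedure errs on this pair with probability at least $\Pr(\mathcal A_{uv})\min(q_{uv},1-q_{uv})$.

By (4), there are at least $cp\,\eta^{-(\tau-1)(\tau-2)}$ nodes $u$ with $a\eta^{\tau-2}\le w_u<2a\eta^{\tau-2}$. For such $u$ and for $v\in H\setminus\{u\}$, (7) gives $\Pr(\mathcal A_{uv})\ge c$. Also, if $\eta\le cD$ with $c$ small,
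$$aK\eta^{\tau-1}/p\le q_{uv}\le8aK\eta^{\tau-1}/p\le1/2 .$$
Summing over these pairs, the expected error is at least
$$c\cdot p\,\eta^{-(\tau-1)(\tau-2)}\cdot p\,\eta^{1-\tau}\cdot\eta^{\tau-1}/p,$$
which proves (i).

For (iii), use instead the nodes $u$ with $w_u<2a$, of which there are at least $p/2$. For $v\in H\setminus\{u\}$, we again have $q_{uv}\le1/2$. If $\mathcal A_{uv}$ holds and the pair is non-adjacent, Lemma 1 makes it a false edge of $\widehat G$. By (7), the expected number of false edges is at least $c\cdot p\cdot p\,\eta^{1-\tau}\cdot\eta^{2-\tau}$.

**Upper bound in (iii).** Put $\pi_v=\Pr(\deg(v)\ge\eta)$. By (6), $\pi_v\le2^{-\eta/2}$ whenever $w_v\le\eta/(4\mu)$. With (4) and (5), this gives
$$\sum_v\pi_v^{1/2}\le Cp\,\eta^{1-\tau},\qquad\sum_vw_v\pi_v\le Cp\,\eta^{2-\tau}.\tag{8}$$

If $M_v(u)>\eta$, then $\sum_{y\in adj(u)}\min(1,\deg(y)/\eta)\ge1$. By Markov's inequality, Jensen's inequality and (5),
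$$\Pr(M_v(u)>\eta)\le\sum_y\frac{w_uw_y}{p}\min\Big(1,\frac{1+\mu w_y}{\eta}\Big)\le Cw_u\eta^{2-\tau}.\tag{9}$$
Note that $M_v(u)$ is independent of the edges at $v$.

Let $\{u,v\}$ be a false edge of $\widehat G$, with $t_u<t_v$. By (D1), $v$ is big. The blanket of $u$ in $an(u)\cup an(v)$ omits $v$, and it separates the pair by (D3). So $M_v(u)>\eta$. By (8) and (9), the expected number of false edges is at most
$$C\sum_{u,v}\pi_vw_u\eta^{2-\tau}\le Cp^2\eta^{3-2\tau}.$$

**Part (ii).** By Lemma 2, there are no false edges. By Lemma 3, a missed edge $u\to v$ either has $v$ big and $M_v(u)>\eta$, or has a bad endpoint.

By (9), (8) and (5), the expected number of edges of the first kind is at most
$$C\sum_{u,v}\frac{w_uw_v}{p}\,\pi_v\min(1,w_u\eta^{2-\tau})\le C\eta^{2-\tau}\cdot p\,\eta^{-(\tau-2)^2}=Cp\,\eta^{-(\tau-1)(\tau-2)}.$$

For the second kind, we bound the probability that $v$ is bad. Fix distinct nodes $x_1,\dots,x_\ell$ other than $v$. The path $v,x_1,\dots,x_\ell$ is in the skeleton with probability at most
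$$\frac{w_vw_{x_\ell}}{p}\prod_{i<\ell}\frac{w_{x_i}^2}{p}.$$
Condition on this event and on the times of the $x_i$. By Lemma 5 and the Cauchy–Schwarz inequality, the probability that all $x_i$ are unmarked and $x_\ell$ is big is at most
$$\pi_{x_\ell}^{1/2}\prod_{i\le\ell}C\exp(-cw_{x_i}t_{x_i}).$$

Both bounds are symmetric in $x_1,\dots,x_{\ell-1}$, and at most one ordering of these nodes has increasing times. We may therefore sum over unordered sets of these nodes. Integrating over $t_{x_i}$ turns the $i$th factor into at most $C/w_{x_i}$. So a path that makes $v$ bad exists with probability at most
$$\frac{Cw_v}{p}\sum_x\pi_x^{1/2}\sum_{\ell\ge1}\frac{(C\mu)^{\ell-1}}{(\ell-1)!}\le Cw_v\eta^{1-\tau}.$$
The same argument with $U=\{v\}$ shows that $v$ is big and unmarked with probability at most $C\pi_v^{1/2}/w_v$. Hence
$$\Pr(v\text{ is bad})\le C\min(1,w_v\eta^{1-\tau})+C\pi_v^{1/2}/w_v.\tag{10}$$

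Put $s_v=2\mu w_v+2\log_2\eta$. Since $\max(x,0)\le2^x$, (6) gives $\mathbb E\max(\deg(v)-s_v,0)\le\eta^{-2}$. By (10), (8), and (5) with $x=\eta^{\tau-1}$, the expected number of edges with a bad endpoint is at most
$$\sum_vs_v\Pr(v\text{ is bad})+p\,\eta^{-2}\le Cp\,\big\{\eta^{-(\tau-1)(\tau-2)}+\eta^{1-\tau}(1+\log\eta)+\eta^{-2}\big\}.$$
Since $0<\tau-2<1$, the first term dominates up to a constant factor. ∎

### C.3 Proof of Theorem 3

Let $h,v$ be nodes 1 and 2, with $t_h<t_v$. Their weights are of order $D$, and $D/\sqrt p\to\infty$. So the edge $h\to v$ is present. By Lemma 5 and Markov's inequality, with high probability each of the two nodes has at least $\sqrt p$ pendant parents.

**Part (i).** The pendant parents of $h$ are distinct sources, so they are uncorrelated in every linear SEM on $G$. By Bessel's inequality, their squared correlations with $X_h$ sum to at most one. One of these correlations is therefore at most $p^{-1/4}$ in absolute value.

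**Part (ii).** Let $u$ be a pendant parent of $h$; it is not adjacent to $v$. As in Section C.1, Lemma 4 gives, with high probability, $m\ge2\eta$ internally disjoint treks
$$h\leftarrow x_1^{k}\to x_2^{k}\to\cdots\to x_L^{k}\to v,\qquad k=1,\dots,m,$$
with $L\le C\log\log p$. They avoid $u$, which has degree one.

Put $b=1/5$, and take standard Gaussian errors. Assign the coefficients as follows:

- $b$ on $u\to h$, on $h\to v$, and on each edge $x_i^k\to x_{i+1}^k$;
- $b/\sqrt m$ on each edge $x_1^k\to h$ and $x_L^k\to v$;
- zero on all other edges.

The first group has at most one entry in each row and column of $A$. The second consists of two orthogonal rows of norm $b$. So $\|A\|\le2/5$, and every variance is at most $(1-2/5)^{-2}<3$.

We can write
$$X_h=bX_u+Y+\epsilon_h,\qquad X_v=bX_h+Y'+\epsilon_v,$$
where $Y=bm^{-1/2}\sum_kX_{x_1^k}$ and $Y'=bm^{-1/2}\sum_kX_{x_L^k}$.

Fix $S\subset V\setminus\{u,v\}$ with $|S|\le\eta$, and let $S_0=S\setminus\{h\}$. The interiors of the treks are independent Markov chains. A chain that meets $S_0$ contributes zero to $r=\mathrm{cov}(Y,Y'\mid X_{S_0})$, and every other chain contributes $b^{L+1}/m$. Hence $r\ge b^{L+1}/2$.

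If $h\notin S$, then $\mathrm{cov}(X_u,X_v\mid X_S)=b^2$. If $h\in S$, then
$$\mathrm{cov}(X_u,X_v\mid X_S)=-\frac{b\,r}{\mathrm{var}(X_h\mid X_{S_0})}.$$
In both cases, $|\rho(X_u,X_v\mid X_S)|\ge b^{L+2}/18$.

With unit error variances, the unfaithful coefficient vectors form a Lebesgue null set (Spirtes et al., 2000; Uhler et al., 2013). The spectral norm and the finitely many partial correlations are continuous in the coefficients. So a small perturbation gives a faithful model on $G$ with $\|A\|\le1/2$, in which all the partial correlations above are at least $b^{L+2}/36\ge(\log p)^{-C}$ in absolute value. ∎
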